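# Weak Separation Is a Condensate Fraction: What Can ICA Learn Below the Riesz Energy?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a Gaussian source can be recovered from too few samples? Bi et al. (2026) showed that separating source $j$ by its changing variance takes a sample size of at least the order of its Riesz energy $E_j$. Their bound on the risk never exceeds a small constant. We prove a lower bound on the risk that approaches one at the optimal rate.

The best squared correlation with the source is governed by the solution $\omega_j$ of the ideal Bose gas equation, with pairwise Fisher informations as energy levels. The bound holds for every sample size $n$, dimension $d$, number of environments $K$ and configuration of bounded variances. At fixed $K$, a spectral estimator attains it up to constant factors in the correlation and in $n$.

For well-spread signatures, the best correlation grows linearly in $n$ when $K=2$ and exponentially when $K=3$. When $K\ge4$ it passes from order $1/d$ to order one at $n\asymp d$. We also construct, for every well-spread configuration, an indistinguishable twin in which no source is identifiable. For $K\ge3$ the twin persists up to a constant fraction of the energy, so no smaller pilot sample can certify that the energy is finite.

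## 1 Introduction

Gaussian sources can be unmixed when their variances differ across environments (Flury, 1984; Pham & Cardoso, 2001). Let $S_{aj}$ be the Fisher information per observation for rotating source $j$ towards source $a$, and let $E_j=\sum_{a\ne j}S_{aj}^{-1}$. Bi et al. (2026) prove that the minimax squared-sine risk is at least $cE_j/(n+E_j)$, with $c\le3/4096$. They attain $E_j/n$, up to a constant, above a larger sample threshold.

This bound stops growing at $n\approx E_j$. It allows a squared correlation of $0.999$ at every sample size. It also leaves open whether a small sample can reveal how large a sample is needed.

**This paper.** For $x>0$, let $\omega_j(x)\in[1/d,1]$ be the unique solution of

$$\sum_{a=1}^d\frac1{xS_{aj}+1/\omega_j(x)}=1.\tag{1}$$

The term $a=j$ equals $\omega_j(x)$. This is the occupation equation of the classical-field Bose gas, or spherical model (Berlin & Kac, 1952), so we call $\omega_j$ the *condensate fraction*. If $E_j<\infty$, then $1-\omega_j(n)\sim E_j/n$ as $n\to\infty$, which is the Riesz rate. We show that (1) also governs the opposite regime. There the data confine the source to about $1/\omega_j$ dimensions, and no further.

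**Contributions.**

1. **Correlation is a condensate fraction (Section 3).** No estimate of source $j$ has squared correlation above $C\omega_j(Cn)$. Taking the best column of an estimated basis gains only a logarithm (Theorem 1). Both orders are attained at fixed $K$ (Theorem 2).
2. **Three ways to fail (Section 4).** Two, three and four environments have different laws below the threshold (Theorem 3). With three, any fixed number of samples per dimension improves on guessing by only a constant factor.
3. **A small pilot cannot certify separation (Section 5).** Every well-spread configuration has an unidentifiable twin (Theorem 4).

| well-spread signatures | $K=2$ | $K=3$ | fixed $K\ge4$ |
|---|---|---|---|
| energy $f_K(d)$ (Bi et al.) | $d^2$ | $d\log d$ | $d$ |
| best squared correlation for $n\le cf_K(d)$ | $(n+d)/d^2$ | $e^{\Theta(n/d)}/d$ | $1/d$ |
| a twin exists for $n$ up to | $d^{2-\epsilon}$ | $cd\log d$ | $cd$ |

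**Relation to prior work.** Wahl (2022) bounds the risk of principal subspaces by integration by parts on the orthogonal group. We iterate that operation along paths of distinct sources. The outcome is an approximate Stein kernel (Ledoux et al., 2015) for the posterior, which we bound by the walk counting of Füredi & Komlós (1981). Sums over self-avoiding paths are familiar as estimators (Hopkins & Steurer, 2017). Here they prove impossibility.

For one matrix, the spreading of sample eigenvectors is well understood (Ledoit & Péché, 2011; von Soosten & Warzel, 2019; Benigni, 2020), and our law for $K=2$ agrees with that picture. With three or more environments, estimators can combine sample covariances that do not commute. We know no earlier sharp correlation bound for general signatures in that setting.

Our estimator uses the spectral localizer (Loring, 2015), the resolvent method of Haagerup & Thorbjørnsen (2005), and Kaufman's (1968) averaging of energies over projections. Local moment matching comes from Han et al. (2018). Fanizza et al. (2026) match moments to hide the spectrum of one quantum state, and Liu (2026) differentiates a likelihood along a moment-preserving path. Theorem 4 treats the joint spectrum of several matrices.

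## 2 Setting and signature geometry

**Model.** We observe $X=(x_1,\dots,x_n)$, where $x_t=\sum_as_{at}q_a$ and $Q=(q_1,\dots,q_d)\in\mathrm O(d)$ is unknown. The $s_{at}\sim N(0,p_a(t))$ are independent, with

$$p_a(t)\in[1/B,B],\qquad\sum_tp_a(t)=n,\qquad S_{aj}=\frac1n\sum_t\frac{(p_a(t)-p_j(t))^2}{p_a(t)p_j(t)}.$$

The *signature* $p_a$ is constant on each of $K$ environments. Let $D\ge1$ bound the affine dimension of the signatures. One can always take $D=K-1$.

**Scope.** In Section 3 the environments have arbitrary sizes, and the positive constants $c,C$ depend only on $B$. In Sections 4 and 5 the sizes are equal, $K$ is fixed, $D=K-1$, and signatures are points of $\mathbb R^K$.

**Loss.** Estimators may be randomised and may use the signatures. For unit vectors $\hat q$ and orthogonal matrices $\hat Q$, put

$$O_j=\sup_{\hat q}\inf_Q\mathbb E\langle\hat q,q_j\rangle^2,\qquad O_j^{\rm cl}=\sup_{\hat Q}\inf_Q\mathbb E\max_a\langle\hat q_a,q_j\rangle^2.$$

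Thus $1-O_j$ and $1-O_j^{\rm cl}$ are the minimax risks for the labelled and closest-direction losses of Bi et al. Write $\Lambda(\omega)=\omega\log(e/\omega)$.

**Signatures.** Following Bi et al., fix a convex body $\Omega\subset[1/B,B]^K$ in the normalisation hyperplane. Signatures in $\Omega$ are *well-spread* if their separation is at least $c_1d^{-1/D}$ and their covering radius in $\Omega$ is at most $C_1d^{-1/D}$. Constants in Sections 4 and 5 may depend on $K,\Omega,c_1,C_1$.

## 3 The condensate rate

### 3.1 A strong converse for every $n$ and $d$

**Theorem 1 (Strong converse).** *Let $Q$ be Haar distributed and let $\omega=\omega_j(Cn)$. Every estimated orthogonal projection $\hat P$ of rank $k$, and every estimator $\hat Q\in\mathrm O(d)$, satisfy*

$$\mathbb E\|\hat Pq_j\|^2\le Ck\omega,\qquad\mathbb E\max_a\langle\hat q_a,q_j\rangle^2\le C\Lambda(\omega).$$

The closest-direction risk is therefore at least $1-C\Lambda(\omega)$. The second bound shows that the direction itself is lost, and not just its label.

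The proof (Appendix A) moves the posterior mass of $q_j$ onto other sources, choosing source $a$ with weight proportional to its term in (1). Each move leaves an error, which is moved in turn. A large constant in $\omega_j(Cn)$ makes these errors decay geometrically.

### 3.2 Attainment by three pencils

**Theorem 2 (Attainment).** *Let $\omega=\omega_j(cn/D)$. There is an estimated projection $\hat P$, of deterministic rank at most $C/\omega$, such that $\mathbb E\|\hat Pq_j\|^2\ge c$ for every $Q$.*

The estimator couples three linear combinations of the sample covariances through the Pauli matrices. The population eigenvalues are then plus or minus the distances to $p_j$ after projection to $\mathbb R^3$. Three combinations suffice because $\mathbb E(1/\chi_3^2)$ is finite. An explicit correction cancels the drift that the noise induces (Appendix B).

**Corollary 1 (Minimax correlation).** *For every $n$, $d$, configuration and source, with $\omega_-=\omega_j(cn/D)$ and $\omega_+=\omega_j(Cn)$,*

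$$c\,\omega_-\le O_j\le C\omega_+,\qquad c\,\Lambda(\omega_-)\le O_j^{\rm cl}\le C\Lambda(\omega_+).$$

## 4 The dimension law below the threshold

**Theorem 3 (Weak-recovery law).** *For well-spread signatures, uniformly in $j$:*

- *If $K=2$, then $O_j\asymp\min\{1,(n+d)/d^2\}$.*
- *If $K=3$, then $c\min\{1,e^{cn/d}/d\}\le O_j\le Ce^{Cn/d}/d$.*
- *If $K\ge4$, then $O_j\asymp1/d$ for $n\le cd$, and $O_j\asymp1$ for $n\ge Cd$.*

The proof is in Appendix C. The ratio $n/E_j$, which determines the error above the threshold, does not determine the correlation below it. Take $n=\delta E_j$ with $\delta$ small and fixed. The best correlation is of order $\delta$ with two environments, a negative power of $d$ with three, and of order $1/d$ with four.

## 5 Separating versus certifying

Bi et al. suggest estimating the energy from a pilot sample, and their blind estimator takes a lower bound on $\min_{a\ne j}S_{aj}$ as input. The next example limits what a pilot can supply. Let $\mathsf P_p$ be the law of $X$ under the configuration $p$ when $Q$ is Haar distributed.

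**Theorem 4 (Unidentifiable twins).** *Fix $\epsilon\in(0,1)$. There are $c,C>0$ such that the following hold for all large $d$ and every well-spread configuration $p$.*

*(a) Let $n\le cf_K(d)$ if $K\ge3$, and $n\le d^{2-\epsilon}$ if $K=2$. There is a configuration $p'$, with variance bound $2B$, such that*

$$\mathrm{TV}(\mathsf P_p,\mathsf P_{p'})\le1/d.$$

*Each signature of $p'$ is shared by at least $d^{1-\epsilon}$ sources if $K\ge3$, and by at least $d^{\epsilon/2}$ if $K=2$.*

*(b) If $n\ge Cf_K(d)$, then $\mathrm{TV}(\mathsf P_p,\mathsf P_{p'})\ge c$ for every $p'$ in which each signature is shared by at least $C$ sources.*

The proof is in Appendix D. With three environments, $cd\log d$ observations cannot distinguish $d$ well-spread signatures from at most $d^\epsilon$ distinct ones. Every energy of the twin is infinite, which gives the following consequence.

**Corollary 2 (No early certificate).** *Suppose that $\mathbb P(\hat E\ge\min_jE_j)\ge1-\alpha$ for every $Q$ and every configuration with variance bound $2B$. In the range of Theorem 4(a), every well-spread $p$ has $\mathsf P_p(\hat E=\infty)\ge1-\alpha-1/d$.*

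## 6 Discussion

**Practical takeaways.** For well-spread signatures and $K\ge3$, a small constant fraction of the required sample buys vanishing correlation as $d$ grows. At that sample size, a finite plug-in energy cannot be turned into a valid upper confidence bound. Since the impossibility results grant known whitening, they also apply when it must be estimated.

**Limitations.** Theorem 2 uses known signatures and known whitening. It loses a factor $D$ in the sample size, so sharpness is proved only for bounded signature dimension. Our constants are large and do not locate the transitions exactly. For $K=2$, Theorem 4 leaves a gap of $d^\epsilon$.

## A Proof of Theorem 1

**Notation.** Fix $j$ and $m\ge m_0$, where $m_0$ is a large absolute constant. Put

$$\Delta_a=\sum_t(p_a(t)-p_j(t))^2,\qquad Z=\sum_a\frac1{\Delta_a+m},\qquad w_a=\frac1{Z(\Delta_a+m)}.$$

Assume $Z\ge Z_0:=4096B^4$. Then $\sum_aw_a=1$ and $w_a\le1/m$. Also put

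$$L=\lceil\log^2m\rceil,\qquad r=\min\{1,\sqrt{m/n}\},\qquad\mu_a(t)=|p_a(t)-p_j(t)|+r.$$

The variables $\xi_{at}=s_{at}/p_a(t)$ are independent Gaussians of variance at most $B$. Colons denote Wick ordering in these variables, and $\|\cdot\|$ is the operator norm on matrices.

A *path of length $\ell$* is a sequence $\pi=(a_1,t_1,a_2,\dots,t_{\ell-1},a_\ell)$ in which the sources $a_i$ are distinct. The times $t_i$ may repeat. Set

$$\xi_\pi={:}\prod_{i<\ell}\xi_{a_it_i}\xi_{a_{i+1}t_i}{:}\,.$$

Each variable occurs at most twice, so Wick ordering just replaces $\xi_{at}^2$ by $\xi_{at}^2-\mathbb E\xi_{at}^2$.

**Lemma 1 (Path sums).** *Let $\ell\le L+1$ and $T=\sum_\pi\alpha(\pi)\xi_\pi\,q_{a_1}q_{a_\ell}^\top$, summed over paths of length $\ell$. Suppose the coefficients are deterministic and*

$$|\alpha(\pi)|\le w_{a_\ell}\prod_{i<\ell}w_{a_i}\mu_{a_i}(t_i).$$

*Then $(\mathbb E\|T\|^2)^{1/2}\le3\cdot8^{1-\ell}/m$.*

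*Proof.* For $\ell=1$ the matrix is diagonal in the basis $Q$, with entries at most $1/m$ in absolute value. Let $\ell\ge2$, and put $\zeta_a(t)=\mu_a(t)/(2B\sqrt{\Delta_a+m})$. Each vector $\zeta_a$, like the vector $(\sqrt{w_a})_a$, has Euclidean norm at most one and entries at most $m^{-1/2}$. In these terms,

$$|\alpha(\pi)|\le m^{-1/2}\Big(\frac{2B}{\sqrt Z}\Big)^{\ell-1}\prod_{i\le\ell}\sqrt{w_{a_i}}\ \prod_{i<\ell}\zeta_{a_i}(t_i).\tag{2}$$

Let $\nu=\lceil\log m\rceil$ and expand $\mathbb E\operatorname{tr}(TT^\top)^\nu$. Each term consists of $2\nu$ paths. Reversing every second path joins them into a closed walk of $N=4\nu(\ell-1)$ steps on the complete bipartite graph of sources and times.

A path contributes a centred factor for each edge it uses. In a nonzero term, every edge used, and hence every vertex used, therefore belongs to at least two paths. The walk then has at most $N/2$ distinct edges, so it has $V=N/2+1-g$ distinct vertices for some $g\ge0$. We need three bounds.

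*Expectation.* The walk has at least $V-1$ distinct edges. If edge $e$ is traversed $k_e$ times, Wick's formula bounds the expectation of the Gaussian factors by

$$B^{N/2}\prod_e(k_e-1)!!\le B^{N/2}N^{N/2-(V-1)}=B^{N/2}N^g.$$

*Labels.* Fix the shape of the walk, that is, its class under relabelling. Let $\kappa_v\ge2$ count the occurrences of vertex $v$ in the $2\nu$ paths, so that $\sum_v\kappa_v=N+2\nu$. Sum the two products in (2), taken over all the paths, first over time labels and then over source labels. By Cauchy–Schwarz, vertex $v$ contributes at most $m^{-(\kappa_v-2)/2}$. The total is at most $m^{V-N/2-\nu}=m^{1-g-\nu}$.

*Shapes.* Closed walks with $N$ steps and $V$ vertices, traversing each of their edges at least twice, have at most $2^NN^{3(N-2V+2)}=2^NN^{6g}$ shapes. This is Lemma 2.1.23 of Anderson et al. (2010) for $g>0$, and the Catalan bound for $g=0$.

For $m\ge m_0$ we have $N^7\le m/2$. Therefore

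$$\mathbb E\operatorname{tr}(TT^\top)^\nu\le m^{1-2\nu}\Big(\frac{8B^2}{\sqrt Z}\Big)^{N/2}\sum_{g\ge0}\Big(\frac{N^7}m\Big)^g\le2m^{1-2\nu}\,8^{-2\nu(\ell-1)}.$$

Take the $2\nu$-th root and use $(2m)^{1/(2\nu)}\le3$. ∎

**The expansion.** Draw $a_1,\dots,a_L$ from the sources other than $j$, without replacement and with probabilities proportional to $w$. Let $\Pr(a_1,\dots,a_\ell)$ be the probability of a given initial segment. Since $(L+1)/m\le1/2$, it is at most $\prod_{i\le\ell}2w_{a_i}$. For $y\in\mathbb R^n$ and a source $b$, define

$$T(y)=\sum_{\ell=1}^L\ \sum_{\pi\text{ of length }\ell}\Pr(a_1,\dots,a_\ell)\prod_{i<\ell}\big(y(t_i)-p_{a_i}(t_i)\big)\,\xi_\pi\,q_{a_1}q_{a_\ell}^\top,$$

$$R_b=\sum_{\substack{\pi\text{ of length }L+1\\a_{L+1}=b}}\Pr(a_1,\dots,a_L)\prod_{i\le L}\big(p_b(t_i)-p_{a_i}(t_i)\big)\,\xi_\pi\,q_{a_1}q_b^\top.$$

Lemma 1 gives, whenever $\max_t|p_b(t)-p_j(t)|\le r$,

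$$(\mathbb E\|T(p_j)\|^2)^{1/2}\le\frac8m,\qquad(\mathbb E\|R_b\|^2)^{1/2}\le\frac{3\cdot4^{-L}}{mw_b}.\tag{3}$$

For $u\in\mathbb R^n$, put $\Xi_{ab}=\sum_tu(t)\,{:}\xi_{at}\xi_{bt}{:}$. For a matrix $M=\sum_{a,b}M_{ab}(\xi)q_aq_b^\top$, put $[M]=\sum_{a,b}M_{ab}\diamond\Xi_{ab}$. Here $\diamond$ is the Wick product, ${:}f{:}\diamond{:}g{:}={:}fg{:}$.

**Lemma 2 (Posterior identities).** *Let $Q$ be Haar distributed.*

*(a) For every $\varphi\in C^1(\mathbb R^d)$, which may also depend on $X$,*

$$\mathbb E[q_j\varphi(q_j)\mid X]=\mathbb E[T(p_j)\nabla\varphi(q_j)+R_jq_j\varphi(q_j)\mid X].$$

*(b) For every source $b$ and every $u$,*

$$\mathbb E[\Xi_{bb}\mid X]=\mathbb E\big[\,[T(p_b)+R_b]\mid X\big].$$

*Proof.* By uniqueness of Fourier transforms, it suffices to test against $e^{\mathrm i\langle\Theta,X\rangle}$ for $\Theta\in\mathbb R^{d\times n}$. Put $\theta=Q^\top\Theta$ and $\psi=\exp(-\frac12\sum_{a,t}p_a(t)\theta_{at}^2)$. Gaussian integration by parts gives, for every polynomial $f$,

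$$\mathbb E\big[e^{\mathrm i\langle\Theta,X\rangle}\,{:}f(\xi){:}\ \big|\ Q\big]=f(\mathrm i\theta)\,\psi.\tag{4}$$

Fix $b$. Let $\Pi_a=q_aq_a^\top$, and let $A_a=\Theta\operatorname{diag}(p_a-p_b)\Theta^\top$, which is deterministic. For $a\ne b$, let $\partial$ generate the rotation with $\partial q_a=q_b$ and $\partial q_b=-q_a$. Then $\partial\psi=-(q_a^\top A_aq_b)\psi$.

Let $F$ be a matrix depending only on the other columns of $Q$. Haar invariance gives $\mathbb E\,\partial(Fq_a\varphi(q_b)\psi)=0$, that is,

$$\mathbb E[\psi Fq_b\varphi(q_b)]=\mathbb E[\psi F\Pi_a\nabla\varphi(q_b)]+\mathbb E[\psi F\Pi_aA_aq_b\varphi(q_b)].$$

The last term has the same form as the left side. Iterating along distinct $a_1,\dots,a_L\ne b$, with $F_0=I$ and $F_\ell=F_{\ell-1}\Pi_{a_\ell}A_{a_\ell}$, gives

$$\mathbb E[\psi q_b\varphi(q_b)]=\sum_{\ell=1}^L\mathbb E[\psi F_{\ell-1}\Pi_{a_\ell}\nabla\varphi(q_b)]+\mathbb E[\psi F_L\Pi_bq_b\varphi(q_b)].\tag{5}$$

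Now average over the sequence. We have

$$q_a^\top A_aq_{a'}=\sum_t(p_b(t)-p_a(t))(\mathrm i\theta_{at})(\mathrm i\theta_{a't}).$$

So (4) identifies the averages of $\sum_\ell F_{\ell-1}\Pi_{a_\ell}$ and $F_L\Pi_b$ with the transforms of $T(p_b)$ and $R_b$. Taking $b=j$ proves (a) almost surely, simultaneously for all monomials $\varphi$. Polynomials are dense in $C^1$ on the unit ball. Hence, for almost every $X$, the identity holds under the conditional law for all $\varphi\in C^1$ at once.

For (b), take $\varphi$ linear in (5):

$$\mathbb E[\psi\Pi_b]=\mathbb E\Big[\psi\Big(\sum_{\ell=1}^LF_{\ell-1}\Pi_{a_\ell}+F_L\Pi_b\Big)\Big].$$

This also holds if $a_\ell=b$ for some $\ell$. In that case the remainder after $\ell-1$ steps is the $\ell$-th summand, and all later terms vanish because $A_b=0$. Average over the sequence, multiply by $-\Theta\operatorname{diag}(u)\Theta^\top$, take the trace and apply (4). ∎

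We now prove the theorem.

**Step 1: choice of $m$.** Let $\omega=\omega_j(Z_0B^2n)$, and choose $m$ so that $Z=Z_0$. Since $\Delta_a\le B^2nS_{aj}$, equation (1) gives $m\ge1/(Z_0\omega)$. If $1/(Z_0\omega)<m_0$, the theorem is trivial for large $C$. So assume the contrary.

Let $f$ be convex and $C^2$. It may depend on $X$ and on the estimator's randomisation. Apply Lemma 2(a) to $\varphi=\partial_if$, take coordinate $i$, and sum over $i$. Since $mw_j=1/Z_0$, (3) yields

$$\mathbb E\langle q_j,\nabla f(q_j)\rangle\le\frac Cm\big(\sup\operatorname{tr}\nabla^2f+\sup|\nabla f|\big).\tag{6}$$

The suprema are over the unit sphere and all realisations of $f$.

**Step 2: projections.** For $f(q)=\|\hat Pq\|^2$, (6) gives $\mathbb E\|\hat Pq_j\|^2\le Ck/m$.

**Step 3: bases.** Write $v_a=\langle\hat q_a,q\rangle$ and $\nu=\lceil\log m\rceil+1$. Take the convex function

$$f(q)=\Big(m^{-\nu}+\sum_av_a^{2\nu}\Big)^{1/\nu}.$$

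It satisfies $f\ge1/m$, $f\ge\max_av_a^2$ and $\partial f/\partial v_a=2v_a(v_a^2/f)^{\nu-1}$. On the sphere it follows that

$$|\nabla f|\le2,\qquad\langle q,\nabla f\rangle\ge2f-\frac2m,\qquad\operatorname{tr}\nabla^2f\le4\nu\sum_a(v_a^2/f)^{\nu-1}.$$

Jensen's inequality with weights $v_a^2$ gives $\sum_av_a^{2\nu-2}\le(\sum_av_a^{2\nu})^{(\nu-2)/(\nu-1)}$. Hence

$$\sum_a(v_a^2/f)^{\nu-1}\le f^{-1/(\nu-1)}\le m^{1/(\nu-1)}\le e.$$

By (6), $\mathbb Ef(q_j)\le C(\log m)/m\le C\Lambda(\omega)$. ∎

## B Proof of Theorem 2 and Corollary 1

**Lemma 3 (Corrected resolvent).** *Let $W$ be real symmetric with zero diagonal. Let its entries above the diagonal be independent centred Gaussians with variances $v_{ab}\le B$. Let $M_a$ be invertible Hermitian $2\times2$ matrices, and put*

$$H=W\otimes I_2+\bigoplus_a\Big(M_a+\sum_bv_{ab}M_b^{-1}\Big),\qquad G=(H-\mathrm i\eta)^{-1}.$$

*Write $G_{ba}$ for the $2\times2$ blocks, and $g_a^2=\sum_b\mathbb E\|G_{ba}\|_F^2$. There is $\varepsilon_0(B)\in(0,1)$ such that, if $\sum_a\|M_a^{-1}\|^2\le\varepsilon_0$ and $\eta\ge1$, then*

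$$\mathbb E\|G\|_F^2\le2,\qquad g_a\ge\frac c{\|M_a\|+\eta}.$$

*Proof.* Put

$$g^2=\sum_ag_a^2,\qquad U=\sum_a\|\mathbb EG_{aa}-M_a^{-1}\|_F,\qquad Y_a=\sum_bv_{ab}(G_{bb}-M_b^{-1}).$$

Gaussian integration by parts in the $(a,a)$ block of $(H-\mathrm i\eta)G=I$ gives

$$M_a\mathbb EG_{aa}-I_2=\mathrm i\eta\,\mathbb EG_{aa}+\mathbb E[Y_aG_{aa}]+\sum_bv_{ab}\mathbb E[G_{ba}^2].$$

We have $\|\mathbb EY_a\|_F\le BU$. Up to an additive constant, each entry of $Y_a$ is $\operatorname{tr}(AG)$ for a deterministic $A$ with $\|A\|\le B$. By the Gaussian Poincaré inequality, its variance is at most $C\,\mathbb E\|GAG\|_F^2\le Cg^2$. The last sum in the display has norm at most $Bg_a^2\le\sqrt2Bg_a$. Therefore

$$\|M_a\mathbb EG_{aa}-I_2\|_F\le C(\eta+U+g)g_a.\tag{7}$$

Multiplying by $\|M_a^{-1}\|$ and summing gives $U\le C\sqrt{\varepsilon_0}\,(\eta+U+g)g$. Since the $M_a$ are Hermitian, we also have $\eta g^2=\operatorname{Im}\mathbb E\operatorname{tr}G\le\sqrt2\,U$. Thus $x=U/\eta$ satisfies

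$$x\le C\varepsilon_0(1+x)^2\qquad\text{for every }\eta\ge1.$$

For small $\varepsilon_0$ this excludes $x=1$. As $x$ is continuous in $\eta$ and tends to zero at infinity, $x<1$ throughout. Hence $g^2\le\sqrt2$, and (7) gives $\sqrt2\le(\|M_a\|+C\eta)g_a$. ∎

**Step 1: three contrasts.** Put

$$\omega=\omega_j\Big(\frac{\varepsilon_0^2\,n}{32B^3D}\Big),\qquad\eta^2=\frac4{\varepsilon_0\omega},\qquad\kappa^2=\frac{\varepsilon_0}{8D}.$$

Let $\mathcal V\subset\mathbb R^n$ be the projection of $\operatorname{span}\{p_a-p_j\}$ onto $p_j^\perp$. Its dimension is at most $D$. Draw three independent $N(0,\kappa^2I_{\mathcal V})$ vectors, and collect their $t$-th coordinates in $\gamma_t\in\mathbb R^3$. Set $z_a=\sum_tp_a(t)\gamma_t$, so that $z_j=0$.

We have $p_a-p_j\perp\mathbf 1$ and $|p_j-\mathbf 1|^2\le(1-1/B)|p_j|^2$. So the projection of $p_a$ onto $\mathcal V$ has squared length at least $\Delta_a/B\ge nS_{aj}/B^3$. Using $\mathbb E(1/\chi_3^2)=1$ and (1),

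$$\mathbb E\Big[\sum_t|\gamma_t|^2+\sum_a\frac1{\max(|z_a|,\eta)^2}\Big]\le3D\kappa^2+\sum_a\frac2{\kappa^2nS_{aj}/B^3+\eta^2}=\frac78\varepsilon_0.$$

Fix a realisation for which the bracket is below $\varepsilon_0$. A small perturbation preserves this, makes every $\gamma_t$ nonzero, and keeps $|z_j|\le\eta$.

**Step 2: the estimator.** Let $\sigma(z)=\sum_{l=1}^3z_l\sigma_l$, where the $\sigma_l$ are the Pauli matrices. Then $\sigma(z)^2=|z|^2I_2$. Set $M_a=\sigma(z_a)$ if $|z_a|>\eta$, and $M_a=\eta I_2$ otherwise. Define

$$V_t=-\sigma(\gamma_t)^{-1}+\sum_ap_a(t)M_a^{-1},\qquad\hat H=\begin{pmatrix}0&X\otimes I_2\\X^\top\otimes I_2&\bigoplus_tV_t\end{pmatrix}.$$

Define the real symmetric matrix $\Phi$ by

$$v^\top\Phi v=\eta^2\big\|(\hat H-\mathrm i\eta)^{-1}(v\otimes I_2)\big\|_F^2,\qquad v\in\mathbb R^d,$$

where $v$ is padded with $n$ zeros. Then $0\preceq\Phi\preceq2I$. Let $\hat P$ project onto its top $k=\min\{d,\lceil C_2\eta^2\rceil\}$ eigenvectors.

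**Step 3: analysis.** Apply Lemma 3 to the index set of sources and times. Take $W_{at}=W_{ta}=s_{at}$, all other entries zero, and $M_t=-\sigma(\gamma_t)^{-1}$. Step 1 verifies the hypothesis.

In the basis $Q$, the matrix $H$ of the lemma differs from $\hat H$ only by the diagonal blocks $M_a-\sigma(z_a)$. These have norm at most $2\eta$. By the resolvent identity, the two resolvents map any vector to vectors whose lengths agree within a factor of three. Since $M_j=\eta I_2$, we obtain

$$\mathbb E\operatorname{tr}\Phi\le18\eta^2,\qquad\mathbb E\,q_j^\top\Phi q_j\ge c_2>0.$$

If $k=d$ there is nothing to prove. Otherwise use $\Phi\preceq2\hat P+k^{-1}(\operatorname{tr}\Phi)I$. With $C_2=36/c_2$, this gives $\mathbb E\|\hat Pq_j\|^2\ge c_2/4$. ∎

**Corollary 1.** The upper bounds follow from Theorem 1, since an infimum over $Q$ is at most the Haar average. For the lower bounds, take a uniformly random orthonormal basis of the range of $\hat P$ and complete it. Its first vector captures an expected fraction $1/k$ of $\|\hat Pq_j\|^2$. Its best vector captures an expected fraction at least $c\log(ek)/k$, the order of the largest squared coordinate of a uniform unit vector in $\mathbb R^k$. ∎

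## C Proof of Theorem 3

By packing and covering, the $i$-th nearest signature to $p_j$ has $S_{aj}\asymp(i/d)^{2/D}$. The solution of (1) increases with each $xS_{aj}$. Up to constant factors in $n$, we may therefore take the informations to be exactly $(i/d)^{2/D}$ for $0\le i<d$. Put

$$I(m)=\int_0^d\frac{dx}{n(x/d)^{2/D}+m}.$$

The sum in (1), with $m=1/\omega$, lies between $I(m)$ and $I(m)+1/m$. So $I(m)\le1$, and either $m\le2$ or $I(m)\ge1/2$.

- For $D=1$, $I(m)\asymp d/\sqrt{m(m+n)}$. This gives $m\asymp\max\{1,d^2/(n+d)\}$.
- For $D=2$, $I(m)=(d/n)\log(1+n/m)$. Since $e^{x/2}\le(e^x-1)/x\le e^x$, we get $\min\{\frac12,e^{n/(4d)}/(2d)\}\le\omega\le e^{n/d}/d$.
- For $D\ge3$, $d/(n+m)\le I(m)\le3d/n$. So $m\ge d/2$ when $n\le d/2$, and $m\le2$ when $n>6d$.

Corollary 1 completes the proof. ∎

## D Proof of Theorem 4

We merge the signatures along a flow whose velocity locally annihilates polynomials. We then show that the score of this flow is almost invisible in $X$.

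**Step 1: scales.** Total variation increases with the sample, so let $n$ be the largest multiple of $K$ allowed in (a). Set

$$(r,h)=\begin{cases}(d^{-1+0.9\epsilon},\ d^{-1+0.6\epsilon}),&K=2,\\(d^{-\epsilon/(4D)},\ d^{-\epsilon/(2D)}),&K\ge3,\end{cases}\qquad m=nr^2.$$

Each of $m$, $r/h$ and $dh^D$ grows at least as a positive power of $d$.

For every centre $j$, the quantity $Z$ of Appendix A satisfies $Z\gtrsim I(m)$. By Appendix C, $I(m)$ is at least of order $d^{0.1\epsilon}$ for $K=2$, $(d/n)\log(1/r)$ for $K=3$, and $d/n$ for $K\ge4$. For small $c$ and large $d$, therefore, $Z\ge2\cdot4096(2B)^4$.

Moving every signature by $O(h)$ at most doubles each $\Delta_a+m$, and keeps the variance bound $2B$. So Appendix A applies, with $2B$ in place of $B$, to every configuration reached by such a move.

**Step 2: groups.** Choose a maximal $h$-separated set of points $o_G$ in $\Omega$. Assign each source to a nearest one, forming groups $G$. Well-spreadness gives $|G|\asymp dh^D$. For $i\in G$ put $u_i=o_G-p_i$, so that $|u_i|\le h$.

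Fix a large integer $J$. Choose points $z_1,\dots,z_N\in\Omega$ whose evaluations form a basis of the dual of the polynomials of degree below $J$ on the hyperplane. Let $A$ and $A'$ be constants, fixed in Step 3. For each $G$ and $\nu\le N$, the point $o_G+A'h(z_\nu-o_G)$ lies in $\Omega$ by convexity. Choose a group $G_\nu$ whose centre is within $h$ of it.

Consider positions $y$ with $|y_a-p_a|<Ah$ for all $a$, and dilate about $o_G$ by the factor $1/(A'h)$. The members of $G_\nu$ land within $(A+2)/A'$ of $z_\nu$. The members of $G$ land within the same distance of $o_G$.

If $(A+2)/A'$ is small enough in terms of $J$ and $\Omega$, the averages over the groups $G_\nu$ still form a basis of the dual. For $i\in G$ we then have

$$f(y_i)=\sum_\nu\frac{\lambda_{i\nu}(y)}{|G_\nu|}\sum_{a\in G_\nu}f(y_a)\qquad(\deg f<J).$$

The coefficients $\lambda_{i\nu}$ are smooth in $y$ and bounded in terms of $J$ and $\Omega$ alone. Define

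$$\beta_{ia}=\mathbf 1\{a=i\}-\sum_\nu\frac{\lambda_{i\nu}(y)}{|G_\nu|}\mathbf 1\{a\in G_\nu\}.$$

Then

$$\sum_a\beta_{ia}f(y_a)=0\ \ (\deg f<J),\qquad\sum_a|\beta_{ia}|\le C,\qquad\beta_{ia}\ne0\Rightarrow|y_a-y_i|\le CA'h.\tag{8}$$

**Step 3: the flow.** Solve $\dot y_a=\sum_i\beta_{ia}(y)u_i$ from $y(0)=p$. The velocity is tangent to the hyperplane. It equals $u_a$ plus a correction that is common to the whole group of $a$.

Fix $\nu$ and a group $G'$. Once $A'h\le1/2$, the centres $o_G$ with $G_\nu=G'$ lie in a ball of radius $2h$, so their number is bounded in terms of $D$. Since group sizes are comparable, $|\dot y_a|\le A_0h$ with $A_0$ independent of $A$ and $A'$.

Choose $A=A_0+1$, and then choose $A'$ as Step 2 requires. The solution exists on $[0,1]$ and stays in the region of Step 2. At time one, all members of each group coincide. Thus $p'=y(1)$ has multiplicities $\gtrsim dh^D$, which exceed those claimed for large $d$.

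**Step 4: the score.** Work under the configuration $y(\tau)$, identifying vectors in $\mathbb R^K$ with functions of $t$. The score of the joint law of $Q$ and the sources is $\frac12\sum_{a,t}\dot y_a(t)\,{:}\xi_{at}^2{:}$. The score of $X$ is its conditional expectation. Hence

$$\mathrm{TV}(\mathsf P_p,\mathsf P_{p'})\le\frac14\int_0^1\sum_j\mathbb E\,\Big|\,\mathbb E\Big[\sum_b\beta_{jb}\Xi_{bb}\ \Big|\ X\Big]\Big|\,d\tau,\tag{9}$$

where $\Xi$ is formed with $u=u_j$. Apply Lemma 2(b) with centre $j$. It replaces the inner sum by

$$\Big[\sum_b\beta_{jb}T(y_b)\Big]+\sum_b\beta_{jb}[R_b].$$

In each path coefficient of $T(y_b)$, expand

$$\prod_{i<\ell}\big((y_j-y_{a_i})(t_i)+(y_b-y_j)(t_i)\big).$$

By (8), the terms with fewer than $J$ factors of $y_b-y_j$ cancel in the sum over $b$. The others total at most $C(h/r)^J\prod_{i<\ell}\mu_{a_i}(t_i)$ in absolute value. By Lemma 1, the length-$\ell$ part of $\sum_b\beta_{jb}T(y_b)$ therefore has operator norm at most $C4^{-\ell}(h/r)^J$ in $L^2$.

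When $\beta_{jb}\ne0$, we have $\max_t|y_b(t)-y_j(t)|\le r$, and so $mw_b\ge1/(2Z)\ge1/(2d)$. Then (3) bounds $R_b$ by $6d\,4^{-L}$.

If $f$ is a homogeneous Wick polynomial of degree $k$, then

$$\|f\diamond\Xi_{ab}\|_2\le\binom{k+2}2^{1/2}\|f\|_2\,\|\Xi_{ab}\|_2,$$

because symmetrising a tensor does not increase its norm. Here $k\le2L$ and $\|\Xi_{ab}\|_2\le C\sqrt n$. Summing over the $d^2$ matrix entries and the $d$ centres, (9) becomes

$$\mathrm{TV}(\mathsf P_p,\mathsf P_{p'})\le CL\,d^3\sqrt n\,\big((h/r)^J+d\,4^{-L}\big).$$

Now $h/r$ is a fixed negative power of $d$, and $L\asymp\log^2d$. For a large fixed $J$, the right side is at most $1/d$ for all large $d$. This proves (a).

**Step 5: the converse.** Take the labelled estimator of Corollary 1 designed for $p$. Make it equivariant in law by rotating the data with an independent Haar matrix and rotating the output back. Run it independently on two equal halves of each environment, obtaining $\hat q$ and $\hat q'$. With $\Gamma=\mathbb E[\hat q\hat q^\top\mid Q]$, we have

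$$\mathbb E[\langle\hat q,\hat q'\rangle^2\mid Q]=\|\Gamma\|_F^2.$$

Under $p$ with $n\ge Cf_K(d)$, Appendices B and C give $\|\Gamma\|_F^2\ge(q_j^\top\Gamma q_j)^2\ge c_3>0$.

Suppose instead that every signature has multiplicity at least $C$. Then $\Gamma$ commutes with all orthogonal maps of each joint eigenspace, so it is scalar on each. Since $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=1$, we get $\|\Gamma\|_F^2\le1/C$.

The statistic $\langle\hat q,\hat q'\rangle^2$ takes values in $[0,1]$. The total variation distance is therefore at least $c_3-1/C$, which proves (b) for large $C$. ∎
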